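# SHARP CONDITIONS AND RATES FOR THE CONVERGENCE OF EVERYWHERE-POSITIVE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

When a Markov chain is used for simulation, its one-step transition density is usually known and its $n$-step densities are not. It is therefore natural to ask what the size of the one-step density implies about the rate of convergence. Schervish and Carlin (1992) obtained geometric convergence for the Gibbs sampler from positivity and square-integrability of the density. Baxter and Rosenthal (1995, Theorem 1) extended this to all everywhere-positive chains whose transition operator is compact on $L^2$. They showed that such an operator has norm $\alpha<1$ on functions of mean zero, by an argument that gives no value for $\alpha$.

Compactness has since been relaxed to hyperboundedness and to conditions on the tail norm of the operator (Aida, 1998; Hino, 2000; Gong and Wu, 2006). Spectral gaps have also been obtained without the positivity assumption (Miclo, 2015; Wang, 2014; Glück, 2020). For everywhere-positive chains the tail norm condition is necessary and sufficient. It is itself an inequality on all of $L^2$, however, and does not say how large the density may be. Explicit bounds can be found by combining weak and defective Poincaré inequalities (Aida, 1998; Röckner and Wang, 2001), which again requires an $L^2$ inequality as input. They can also be found from Cheeger's inequality (Lawler and Sokal, 1988), which requires only estimates on sets but loses a square.

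Theorem 1 below gives a bound for $\alpha$ without this loss. It applies under hypotheses weaker than both hypotheses of Baxter and Rosenthal, and one version of it depends only on the distribution of the values of the density. Theorem 2 shows that this version is optimal, up to a universal constant, for *every* such distribution. It also identifies the exact replacement for square-integrability. If $p$ is the transition density with respect to the stationary distribution $\pi$, the condition is
$$\limsup_{t\to\infty}\ t\iint (p-t)^+\,d\pi\,d\pi\ <\ \frac14 .$$
Any distribution which violates this condition, and is not bounded away from zero, belongs to some chain that does not converge geometrically. To our knowledge the bound, its optimality and this threshold are new. Theorem 3 treats the chains for which convergence is slower than geometric.

We now fix notation. Let $P$ be a transition function on a measurable space $(\mathcal X,\mathcal B)$, with invariant probability $\pi$. Let $S$ be the action of $P$ on densities with respect to $\pi$. It is a contraction on each $L^s(\pi)$, and on $L^2(\pi)$ it is the adjoint of $P$. Put
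$$\alpha=\sup\Big\{\|Sf\|_2:\ \|f\|_2\le1,\ \int f\,d\pi=0\Big\}.$$
Baxter and Rosenthal allow any reference measure equivalent to $\pi$, but show that this leads to an isometrically equivalent operator. For probabilities we write $\|\nu-\pi\|=\sup_E|\nu(E)-\pi(E)|$.

Let $Q(dx,dy)=\pi(dx)P(x,dy)$, and let $p$ be the density of the absolutely continuous part of $Q$ with respect to $\pi\times\pi$. A singular part is allowed. The symbol $\iint$ denotes integration with respect to $\pi\times\pi$.

We use two functions of $a\in(0,1/2]$. The first measures the small values of $p$. With $w=2a(1-a)$, let
$$D(a)=\frac1w\inf\Big\{\iint hp:\ 0\le h\le1,\ \iint h\ge w\Big\}=\frac1w\int_0^w p_*(z)\,dz,$$
where $p_*$ is the increasing rearrangement of $p$ on $(0,1)$. Then $D$ is nondecreasing, $\operatorname{ess\,inf}p\le D\le 1$, and $D>0$ if $p>0$ almost everywhere.

The second function measures the large values. For $r\in L^1(\pi\times\pi)$, write $Q-r$ for the signed measure $Q-r\cdot(\pi\times\pi)$. Let $\|Q-r\|_{\rm op}$ be the supremum of $\int f(x)g(y)\,d(Q-r)$ over bounded $f,g$ in the unit ball of $L^2(\pi)$. When this is finite, $Q-r$ defines an operator on $L^2(\pi)$, and $\|Q-r\|_{\rm ess}$ denotes its distance from the compact operators. Otherwise we set $\|Q-r\|_{\rm ess}=\infty$. Let
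$$U(a)=\inf_{r\in L^1,\ t\ge0}\Big\{\|Q-r\|_{\rm op}+at+\frac1a\iint(r-t)^+\Big\}.$$
Any choice of $r$ and $t$ gives an upper bound for $U(a)$. Testing with $f=g=1$ shows that $U(a)\ge a$.

Finally, define the following numbers in $[0,1]$:
$$\gamma(a)=\max\Big\{D(a),\ \frac{1-U(a)}{1-a}\Big\},\qquad \Gamma(v)=\inf_{v\le a\le1/2}\gamma(a),\qquad \Gamma=\inf_{0<a\le 1/2}\gamma(a).$$

**Theorem 1** *Every Markov chain with stationary distribution $\pi$ satisfies*
$$\frac{\Gamma}{320}\ \le\ 1-\alpha\ \le\ \Gamma. \tag{1}$$
*Suppose in particular that*

*(i) $p>0$ almost everywhere with respect to $\pi\times\pi$, and*

*(ii) for some $r\in L^1(\pi\times\pi)$,*
$$\|Q-r\|_{\rm ess}+2\Big(\limsup_{t\to\infty}\ t\iint(r-t)^+\Big)^{1/2}<1 .$$

*Then $\Gamma>0$, and*

*(a) $\|Sf\|_2\le(1-\Gamma/320)\|f\|_2$ for all $f\in L^2(\pi)$ of mean zero;*

*(b) if $\nu P^k$ has a density $g\in L^s(\pi)$ for some $k$ and some $s\in(1,2]$, then for all $n$*
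$$\|\nu P^{k+n}-\pi\|\le\|g\|_s\,(1-\Gamma/320)^{2n(1-1/s)}.$$

*Conversely, (ii) holds whenever $\alpha<1$.*

If $S$ is compact, the left side of (ii) is zero for $r=0$. Thus Theorem 1 contains the theorem of Baxter and Rosenthal and supplies a rate for it. If $Q$ has no singular part, the choice $r=p$ gives the condition with constant $1/4$ displayed above. For a Metropolis–Hastings chain with a proposal density one may take $r$ to be the density of the accepted moves. The first term in (ii) is then at most the essential supremum of the rejection probability.

The upper bound in (1) is immediate from the definition of $U$. The substantial optimality statement concerns the choice $r=p$, for which no operator norm appears. Let $\mu$ be a probability on $[0,\infty)$ with mean 1. Let $\mathcal C(\mu)$ be the class of all chains, on all state spaces, for which $Q$ has no singular part and $p$ has distribution $\mu$ under $\pi\times\pi$. Set
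$$H(t)=\int(z-t)^+\mu(dz),\qquad U_\mu(a)=\inf_{t\ge0}\Big\{at+\frac{H(t)}a\Big\}.$$
The function $D$ depends only on $\mu$. Define $\gamma_\mu(a)$ and $\Gamma_\mu$ as above, with $U_\mu$ in place of $U$. These numbers lie in $[0,1]$, since $H(t)\ge(1-t)^+$. Every chain in $\mathcal C(\mu)$ has $\gamma\ge\gamma_\mu$.

**Theorem 2** *Let $\mu$ be a probability on $[0,\infty)$ with mean 1.*

*(a) We have*
$$\frac{\Gamma_\mu}{320}\ \le\ \inf_{\mathcal C(\mu)}(1-\alpha)\ \le\ \Gamma_\mu .$$
*Moreover, for each $a\in(0,1/2]$ there are a reversible chain in $\mathcal C(\mu)$ and an initial distribution $\nu\le2\pi$ such that $\|\nu P^n-\pi\|=a(1-\gamma_\mu(a))^n$ for all $n$.*

*(b) Suppose $\mu(\{0\})=0$. If the support of $\mu$ is bounded away from $0$, or if $\limsup_{t\to\infty}tH(t)<1/4$, then every chain in $\mathcal C(\mu)$ has $\alpha<1$. In all other cases $\mathcal C(\mu)$ contains a reversible everywhere-positive chain which has $\alpha=1$, and which fails to converge geometrically in total variation from some bounded initial density.*

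**Theorem 3** *Let $0<v\le1/2$ and suppose $\Gamma(v)>0$, as is the case under (i). If $\nu\le M\pi$, then*
$$\|\nu P^{2n}-\pi\|\le 8Mv\qquad\text{whenever}\qquad n\ge640\int_v^{1/2}\frac{da}{a\,\Gamma(a)} .$$

The three theorems are proved in Sections 1, 2 and 3 respectively. We have not tried to optimize the constants 320 and 640.

## 1. The Norm of the Markov Operator

This section contains the proof of Theorem 1. Following the method of Maz'ya (1985), we cut a function into layers and estimate the energy of each layer. The new step is the estimate for one layer. We bend its range into a curve in $\mathbb R^2$ or $\mathbb R^3$, chosen so that inner products along the curve are admissible test functions for $U$ and $D$.

To avoid assuming reversibility, we work on the disjoint union $\Omega$ of two copies of $\mathcal X$. Let $m$ be the probability on $\Omega$ which equals $\pi/2$ on each copy. A bounded measurable map $F:\Omega\to\mathbb R^d$ is a pair $(F_0,F_1)$ of maps on $\mathcal X$. Put
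$$\mathcal E(F)=\frac12\int|F_0(x)-F_1(y)|^2\,Q(dx,dy),\qquad h_F(x,y)=F_0(x)\cdot F_1(y).$$
Both marginals of $Q$ are $\pi$, and $b\cdot b'\le|(b+b')/2|^2$ for any vectors $b,b'$. Hence
$$\mathcal E(F)=\int|F|^2dm-\int h_F\,dQ,\qquad \iint h_F\le\Big|\int F\,dm\Big|^2. \tag{2}$$

If $\psi$ is $L$-Lipschitz, then $\mathcal E(\psi\circ F)\le L^2\mathcal E(F)$. If $F$ is real, and $\psi_1,\dots,\psi_k$ are nondecreasing functions whose sum is 1-Lipschitz, then
$$\sum_j\mathcal E(\psi_j\circ F)\le\mathcal E(F), \tag{3}$$
because the increments of the $\psi_j$ between any two points have a common sign.

**Lemma 1** *Let $u:\Omega\to[0,1]$ be measurable, and put $A=m(u=1)$ and $B=m(u>0)$. If $A>0$ and $B\le\min(2A,1/2)$, then there is $N\in[A,B]$ such that*
$$20\,\mathcal E(u)\ge N(1-N)\gamma(N).$$

**Proof.** We use the values of $u$ above $1/2$ to bring in $U$, and the values below $1/2$ to bring in $D$.

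Let $\phi$ be $(2u-1)^+$ times a right angle. Define $\Psi=(\xi,\eta):\Omega\to\mathbb R^2$ by
$$\xi=\sqrt2\,\sin\phi\cos\phi,\qquad\eta=\sin^2\phi .$$
We have $|d\Psi/d\phi|^2\le2$, and the square of the Lipschitz constant of $u\mapsto\phi$ is less than 10. So $\mathcal E(\Psi)\le20\,\mathcal E(u)$. Also
$$|\Psi|^2=2\eta-\eta^2\le1,\qquad \xi^2=2(|\Psi|^2-\eta).$$
Since $\xi,\eta\ge0$, it follows that $0\le h_\Psi\le1$.

Set $N=\int|\Psi|^2dm$ and $\bar\eta=\int\eta\,dm$. Then
$$A\le\bar\eta\le N\le m(u>1/2)\le B. \tag{4}$$
The function $\xi$ vanishes outside $\{0<u<1\}$, a set of measure $B-A\le A$. By Cauchy–Schwarz and (4),
$$\Big(\int\xi\,dm\Big)^2\le A\int\xi^2dm=2A(N-\bar\eta)\le N^2-\bar\eta^2 .$$
Thus $|\int\Psi\,dm|\le N$, and (2) gives $\iint h_\Psi\le N^2$.

Let $r\in L^1(\pi\times\pi)$ and $t\ge0$. We have $h_\Psi r\le th_\Psi+(r-t)^+$ and $\|\xi_0\|_2\|\xi_1\|_2+\|\eta_0\|_2\|\eta_1\|_2\le N$. Therefore
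$$\int h_\Psi\,dQ=\int h_\Psi\,d(Q-r)+\iint h_\Psi r\ \le\ N\|Q-r\|_{\rm op}+tN^2+\iint(r-t)^+ .$$
The infimum of the right side is $NU(N)$. By (2),
$$20\,\mathcal E(u)\ge\mathcal E(\Psi)\ge N(1-U(N)). \tag{5}$$

Next let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. Consider the path which follows the quarter circle from $e_1$ to $e_2$, and then the quarter circle from $e_2$ to $e_3$. Let $\psi$ traverse it at constant speed during $[0,1/2]$ and remain at $e_3$ during $[1/2,1]$. Put $\Phi=\psi\circ u$. The squared speed is less than 40, so $\mathcal E(\Phi)\le40\,\mathcal E(u)$. Also $|\Phi|=1$ and $0\le h_\Phi\le1$.

We have $m(\Phi=e_1)\ge1-B\ge N$, and $m(\Phi=e_3)\ge N$ by (4). Hence
$$\int\Phi\,dm=N(e_1+e_3)+(1-2N)z$$
for some $z$ in the convex hull of the path. Every such $z$ satisfies $|z|\le1$ and $z_1+z_3\le1$. So
$$\Big|\int\Phi\,dm\Big|^2\le2N^2+2N(1-2N)+(1-2N)^2=1-2N(1-N).$$
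By (2), $\iint(1-h_\Phi)\ge2N(1-N)$, so $1-h_\Phi$ is admissible in the definition of $D(N)$. Consequently
$$40\,\mathcal E(u)\ge\mathcal E(\Phi)=\int(1-h_\Phi)\,dQ\ge\iint(1-h_\Phi)p\ge2N(1-N)D(N). \tag{6}$$
Together (5) and (6) prove the lemma.

**Lemma 2** *If $F:\Omega\to\mathbb R$ takes its values in an interval of length $\ell$, and $0<v\le1/2$, then*
$$320\,\mathcal E(F)\ge\Gamma(v)\big(\operatorname{Var}_m(F)-2v\ell^2\big).$$

**Proof.** First let $G\ge0$ be bounded, with $m(G>0)\le1/2$. Let $G^*(w)=\inf\{t\ge0:m(G>t)\le w\}$ be its decreasing rearrangement, and put $t_j=G^*(2^{-j})$. Then $0=t_1\le t_2\le\cdots$ and
$$m(G>t_j)\le2^{-j}\le m(G\ge t_j).$$
Choose $J\ge1$ with $v\le2^{-J}<2v$.

For $1\le j<J$ with $t_{j+1}>t_j$, let
$$u_j=\min\Big\{1,\ \frac{(G-t_j)^+}{t_{j+1}-t_j}\Big\}.$$
Lemma 1 applies to $u_j$, since $2^{-j-1}\le A\le B\le2^{-j}$. The resulting $N$ lies in $[v,1/2]$ and satisfies $N(1-N)\ge\frac34\,2^{-j-1}$. Thus $\mathcal E(u_j)\ge\frac3{80}\Gamma(v)2^{-j-1}$. Put $x_j=2^{-(j+1)/2}(t_{j+1}-t_j)$. Applying (3) to the layers $(t_{j+1}-t_j)u_j$, we obtain
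$$320\,\mathcal E(G)\ge12\,\Gamma(v)\sum_{j<J}x_j^2 .$$

On the other hand, $2^{-(j+1)/2}t_{j+1}=\sum_{i\le j}2^{-(j-i)/2}x_i$. Young's convolution inequality gives
$$\int_{2^{-J}}^{1/2}G^*(w)^2dw\le\sum_{j<J}2^{-j-1}t_{j+1}^2\le(1-2^{-1/2})^{-2}\sum_{j<J}x_j^2\le12\sum_{j<J}x_j^2 .$$
Since $\int G^2dm=\int_0^{1/2}G^*(w)^2dw$, we conclude that
$$320\,\mathcal E(G)\ge\Gamma(v)\Big(\int G^2dm-2v\,\|G\|_\infty^2\Big). \tag{7}$$

Now let $c$ be a median of $F$, and add the inequalities (7) for $G=(F-c)^+$ and $G=(F-c)^-$. By (3) the two energies sum to at most $\mathcal E(F)$. The two integrals sum to $\int(F-c)^2dm\ge\operatorname{Var}_m(F)$. The two squared suprema sum to at most $\ell^2$. This proves the lemma.

We can now prove (1). Let $f$ be bounded and of mean zero, with $\|f\|_2=1$ and $\rho=\|Sf\|_2>0$. The pair $F=(f,Sf/\rho)$ has mean 0 and variance 1, and $\mathcal E(F)=1-\rho$ by (2). Letting $v\to0$ in Lemma 2 gives $320(1-\rho)\ge\Gamma$. This also holds if $\rho=0$, since $\Gamma\le1$. Bounded functions are dense, so the lower bound in (1) follows.

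For the upper bound, take $r$ and $t$ both equal to the constant $1-\alpha$. The operator defined by $Q-r$ multiplies constants by $\alpha$. It preserves their orthogonal complement and has norm $\alpha$ there. So $\|Q-r\|_{\rm op}=\alpha$ and $U(a)\le\alpha+a(1-\alpha)$, which gives $\gamma(a)\ge1-\alpha$. The same $r$ shows that $\alpha<1$ implies (ii).

Now assume (i) and (ii). Choose $\kappa>\|Q-r\|_{\rm ess}$ and $c>\limsup_{t\to\infty} t\iint(r-t)^+$ with $\kappa+2\sqrt c<1$. Every compact operator is a norm limit of finite-rank operators with bounded kernels. So there is a bounded $r'$ with $\|Q-(r+r')\|_{\rm op}\le\kappa$. In the definition of $U(a)$ use the function $r+r'$ and the level $t=\|r'\|_\infty+\sqrt c/a$. For all small $a$ this gives
$$U(a)\le\kappa+a\|r'\|_\infty+2\sqrt c .$$
Hence $\gamma$ is bounded away from zero on some interval $(0,a_0]$. On $[a_0,1/2]$ we have $\gamma\ge D(a_0)>0$ by (i). Thus $\Gamma>0$, and (a) follows from (1).

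For (b), the operator $g\mapsto S^ng-\int g\,d\pi$ has norm at most 2 on $L^1(\pi)$ and at most $\alpha^n$ on $L^2(\pi)$. By the Riesz–Thorin theorem,
$$\|\nu P^{k+n}-\pi\|=\tfrac12\|S^ng-1\|_1\le\tfrac12\|S^ng-1\|_s\le\alpha^{2n(1-1/s)}\|g\|_s .$$
This completes the proof of Theorem 1.

**Remarks**

(I) If $S$ is compact, there are $M\ge1$ and a function $r$ with $|r|\le M$ and $\|Q-r\|_{\rm op}\le1/2$. Then $U(a)\le\frac12+Ma$, so
$$1-\alpha\ge\tfrac1{320}\min\big\{\tfrac14,\ D\big(\tfrac1{4M}\big)\big\}.$$
Suppose instead that $Q$ has no singular part and $t\iint(p-t)^+\le\theta^2/4$ for all $t\ge T$, where $0<\theta<1\le T$. Taking $r=p$ and $t=\theta/(2a)$ gives
$$1-\alpha\ge\tfrac1{320}\min\big\{1-\theta,\ D\big(\tfrac{\theta}{2T}\big)\big\}.$$

(II) For indicator functions, Lemma 1 is an elementary lower bound of order $\Gamma$ on the conductance. Cheeger's inequality would then give $1-\alpha\ge c\,\Gamma^2$. That suffices for $\alpha<1$, but not for (1) or Theorem 2(a). Kwok et al. (2013) remove the square from Cheeger's inequality under a different assumption, namely a bound on a higher eigenvalue.

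(III) The second term in (ii) need not bound the essential norm of $r$, so the theorem does not follow from a triangle inequality for operators. For example, let $\pi$ be uniform on $(0,1)$ and let
$$p(x,y)=\frac{2xy}{(x+y-xy)^3},$$
the density of a Clayton copula. We have $p\le2/\max(x,y)$. Rescaling by $t$ and using dominated convergence, we find
$$t\iint(p-t)^+\ \longrightarrow\ \int_0^\infty\!\!\int_0^\infty\Big(\frac{2xy}{(x+y)^3}-1\Big)^+dx\,dy=\int_0^12w^2(1-w)^2dw=\frac1{15}.$$
So (ii) holds with $r=p$, and its left side is $2/\sqrt{15}<0.52$.

However, $p$ dominates the homogeneous kernel $2xy/(x+y)^3$. The norm of that kernel on $L^2(0,\infty)$ is $\int_0^\infty2y^{1/2}(1+y)^{-3}dy>0.78$ (Hardy, Littlewood and Pólya, 1952, Theorem 319). Scaling nonnegative test functions towards the origin shows that $\|Q\|_{\rm ess}>0.78$. In particular $S$ is not compact. Geometric ergodicity of this chain was proved with a drift function by Chen, Wu and Yi (2009). Here $\alpha<1$ follows from the distribution of $p$ alone.

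## 2. Densities with a Prescribed Distribution

We turn to Theorem 2. The plan is to build slow chains on countable spaces whose densities are less spread out than $\mu$. An extra coordinate then spreads the distribution out to exactly $\mu$, while keeping the slow behaviour.

**Lemma 3** *Let $(a_j)$ be a strictly positive probability vector on a finite or countable set $I$. Let $(q_{jk})$ be symmetric and nonnegative, with $\sum_kq_{jk}a_k=1$ for each $j$. Suppose that*
$$H_q(t):=\sum_{j,k}a_ja_k(q_{jk}-t)^+\le H(t)\qquad\text{for all }t\ge0. \tag{8}$$
*Then there is a reversible chain in $\mathcal C(\mu)$ on $I\times[0,1)$, with $\pi$ the product of $(a_j)$ and Lebesgue measure, which acts on functions of the first coordinate by the matrix $(q_{jk}a_k)$. If $\mu(\{0\})=0$, then $p(x,\cdot)>0$ almost everywhere for every $x$.*

**Proof.** Let $\mu'$ be the distribution of $q_{jk}$ under the weights $a_ja_k$. It has mean 1, so (8) says that $\mu'$ precedes $\mu$ in the convex order. By the theorem of Strassen (1965), there are random variables $Z'\sim\mu'$ and $Z\sim\mu$ with $E[Z\mid Z']=Z'$. For each of the countably many values $z$ of $Z'$, choose $\varphi_z:[0,1)\to[0,\infty)$ whose distribution under Lebesgue measure is that of $Z$ given $Z'=z$. Then $\int\varphi_z=z$. Define
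$$p\big((j,\theta),(k,\theta')\big)=\varphi_{q_{jk}}(\theta+\theta'\bmod1).$$
This function is symmetric and has distribution $\mu$. Its integral over $\theta'$ is $q_{jk}$ for every $\theta$. If $\mu(\{0\})=0$, each $\varphi_z$ is positive almost everywhere. The lemma follows.

The lower bound in part (a) is a case of (1). For the rest of (a), fix $a$ and write $\beta=\gamma_\mu(a)$ and $w=2a(1-a)$. Take two states, of masses $a$ and $1-a$, with
$$q_{11}=\beta+\frac{1-\beta}a,\qquad q_{22}=\beta+\frac{1-\beta}{1-a},\qquad q_{12}=q_{21}=\beta .$$
Since $q_{11}\ge q_{22}\ge q_{12}$, the value $H_q(t)$ is always one of
$$0,\qquad a^2(q_{11}-t),\qquad 1-\beta w-t(1-w),\qquad 1-t .$$
The first and last of these are clearly at most $H(t)$. So are the other two, because the definition of $\beta$ gives
$$a^2q_{11}=a-\beta a(1-a)\le aU_\mu(a)\le a^2t+H(t)$$
and
$$1-\beta w\le1-wD(a)=\int_w^1p_*(z)\,dz\le t(1-w)+H(t).$$

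Thus Lemma 3 applies. The resulting chain multiplies mean-zero functions of the first coordinate by $1-\beta$, so $1-\alpha\le\beta$. If $\nu$ is $\pi$ conditioned on the second state, then $\nu\le2\pi$ and $\|\nu P^n-\pi\|=a(1-\beta)^n$. Taking the infimum over $a$ finishes part (a).

The first assertion of (b) follows from Theorem 1, using $D\ge\operatorname{ess\,inf}p$ in one case and $r=p$ in the other. So suppose that $0$ is in the support of $\mu$ and that $\limsup tH(t)\ge1/4$. Then for every $t>0$ both $H(t)$ and
$$H^-(t):=\int(t-z)^+\mu(dz)=H(t)+t-1$$
are positive.

We claim that $\limsup_{a\to0}U_\mu(a)\ge1$. Otherwise $U_\mu(a)\le\theta<1$ for all small $a$. For large $t$ define $a>0$ by $a^2=\mu((t,\infty))$, so that $a\to0$ as $t\to\infty$. For every $t'\ge0$,
$$H(t)+ta^2=\int_{(t,\infty)}z\,\mu(dz)\le H(t')+t'a^2 .$$
Hence $H(t)\le aU_\mu(a)-ta^2\le\theta a-ta^2\le\theta^2/(4t)$ for all large $t$. This contradiction proves the claim.

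Let $\varepsilon_j=2^{-j}$. By the claim we can choose $a_1,a_2,\ldots>0$ in turn so that
$$U_\mu(a_j)\ge1-\varepsilon_j/4,\qquad a_{j+1}\le\varepsilon_ja_j/8,\qquad4a_j\le\min\{H^-(\varepsilon_j),H(2)\}.$$
The tail sums $\sigma_j=\sum_{k\ge j}a_k$ are at most $2a_j$, so
$$\sigma_{j+1}\le\varepsilon_ja_j/4,\qquad2\sigma_j\le\min\{H^-(\varepsilon_j),H(2)\}. \tag{9}$$
Put $a_0=1-\sigma_1$. Since $H(2)\le1$, we have $a_0\ge1/2$.

On $I=\{0,1,2,\dots\}$ we use a matrix similar to the example in Remark (III) of Baxter and Rosenthal (1995):
$$q_{jk}=\varepsilon_{\max(j,k)}\quad(j\ne k),\qquad q_{jj}=\frac{1-\lambda_j}{a_j},\qquad\text{where }\lambda_j=\sum_{k\ne j}q_{jk}a_k .$$
All diagonal entries are at least 1, and $q_{00}\le2$. For $j\ge1$ we have $\varepsilon_j/2\le\lambda_j\le\varepsilon_j$. Condition (8) is an equality at $t=0$. We check it for $t>0$ in three ranges, writing
$$H_q^-(t)=\sum_{j,k}a_ja_k(t-q_{jk})^+=H_q(t)+t-1 .$$

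If $0<t\le1$, choose $j\ge1$ with $\varepsilon_j<t\le\varepsilon_{j-1}$. An entry of $q$ is less than $t$ only if one of its indices is at least $j$. By (9),
$$H_q^-(t)\le2\sigma_j\le H^-(\varepsilon_j)\le H^-(t),$$
which is equivalent to (8).

If $1<t\le2$, then
$$H_q(t)\le H_q(1)=H^-_q(1)\le2\sigma_1\le H(2)\le H(t).$$

If $t>2$, only the entries $q_{jj}$ with $j\ge1$ can exceed $t$. Let $j$ be the first index for which this happens. Each later index $k$ contributes at most $a_k$ to $H_q(t)$. So
$$H_q(t)\le(1-\varepsilon_j/2)a_j-ta_j^2+\sigma_{j+1}\le(1-\varepsilon_j/4)a_j-ta_j^2\le a_jU_\mu(a_j)-ta_j^2\le H(t).$$

Lemma 3 now yields a reversible everywhere-positive chain in $\mathcal C(\mu)$. Let $f_j$ be the indicator of $\{j\}\times[0,1)$ minus $a_j$. Then
$$\frac{\langle f_j,Sf_j\rangle}{\|f_j\|_2^2}=1-\frac{\lambda_j}{1-a_j}\longrightarrow1,$$
so $\alpha=1$.

A standard argument turns this into a statement about total variation. Suppose convergence were geometric from every bounded initial density. Then the Banach space of mean-zero functions in $L^\infty(\pi)$ would be the union of the closed, convex, symmetric sets
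$$\{f:\ \|S^nf\|_1\le k(1-1/k)^n\text{ for all }n\},\qquad k\ge2 .$$
By Baire's theorem, one of these sets contains a ball about the origin. So there is a single $\rho<1$ with $\langle f,S^{2n}f\rangle=O(\rho^{2n})$ for all bounded $f$ of mean zero. As $S$ is self-adjoint, the spectral measure of each such $f$ is carried by $[-\rho,\rho]$. Hence $\alpha\le\rho$, a contradiction. This proves Theorem 2.

## 3. An Estimate for Slower Convergence

It remains to prove Theorem 3. Lemma 2 is a weak Poincaré inequality in the sense of Röckner and Wang (2001), and we iterate it in the manner of Andrieu et al. (2022).

Let $f$ have mean zero and take its values in an interval of length 1. Put $y_i=\|S^if\|_2^2/8$, so that $1/32\ge y_0\ge y_1\ge\cdots$. The pair $F=(S^if,S^{i+1}f)$ takes its values in the same interval, and
$$\mathcal E(F)=4(y_i-y_{i+1}),\qquad\operatorname{Var}_m(F)=4(y_i+y_{i+1})\ge4y_i .$$
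If $y_i>0$, Lemma 2 with $y_i$ in place of $v$ gives
$$y_i-y_{i+1}\ge\frac{y_i\,\Gamma(y_i)}{640}.$$

Suppose $y_n>v$. Since $a\Gamma(a)$ is nondecreasing,
$$\int_v^{1/2}\frac{da}{a\Gamma(a)}>\sum_{i<n}\int_{y_{i+1}}^{y_i}\frac{da}{a\Gamma(a)}\ge\frac n{640}.$$
So for $n$ as in the theorem, $\|S^nf\|_2^2\le8v$. The same argument with the pairs $(P^{i+1}f,P^if)$ gives $\|P^nf\|_2^2\le8v$.

Let $g\le M$ be the density of $\nu$, and let $E\in\mathcal B$. Applying these two bounds to $(g-1)/M$ and $1_E-\pi(E)$, we get
$$|\nu P^{2n}(E)-\pi(E)|=\big|\big\langle S^n(g-1),\,P^n(1_E-\pi(E))\big\rangle\big|\le8Mv .$$
This proves Theorem 3.

**Remarks**

(I) If the term involving $U$ is dropped from $\gamma$, Theorem 3 uses only the small values of $p$, as does Theorem 2 of Baxter and Rosenthal (1995). The two terms together exhibit a sharp transition. Suppose that $\mu([0,\delta])\asymp\delta^\kappa$ as $\delta\to0$, where $\kappa>0$, and that $\mu((t,\infty))\sim c/t^2$ as $t\to\infty$. Then $tH(t)\to c$.

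For $c<1/4$ we have $\Gamma_\mu>0$, and all chains in $\mathcal C(\mu)$ converge at a common geometric rate. For $c\ge1/4$, some chain in $\mathcal C(\mu)$ does not converge geometrically.

(II) In the same example, let $c>1/4$. Then $U_\mu(a)\ge1$ for small $a$, so $\gamma_\mu(a)=D(a)\asymp a^{1/\kappa}$. Theorem 3, together with Theorem 2(a) for $a=n^{-\kappa}$, shows that the supremum of $\|\nu P^n-\pi\|$ over $\mathcal C(\mu)$ and $\nu\le2\pi$ is of exact order $n^{-\kappa}$.
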